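# Optimal kernel based reconstruction from arbitrary point sets in generalized Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study reconstruction from values on an arbitrary finite subset $X$ of a compact doubling space of dimension $d$ without isolated points. The space is assumed to carry a Markovian, Hölder continuous heat kernel with Gaussian upper bounds. Fix a kernel of Matérn type of any real order $\sigma>d/2$ and a number $\bar s<2\sigma$. We give regularization parameters, one for each point, for which the kernel method attains the least possible worst-case $L^r$ error on the generalized Besov space $\mathcal B^s_{p,q}$, up to a constant independent of $X$. This holds simultaneously for all $1\le p,q,r\le\infty$ and $d/p<s<\bar s$, and the error is determined explicitly by the holes of $X$. On smooth closed manifolds, plain kernel interpolation is optimal in the same sense for $\sigma+d(1/p-1/2)_+<s<2\sigma$. We show that this last statement fails for a Hölder continuous metric on the two-dimensional torus.

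**Keywords** Reproducing kernels · Optimal recovery · Generalized Besov spaces · Local error estimates · Spline smoothing

**Mathematics Subject Classification** 41A05 · 41A25 · 46E22 · 58J35 · 65D12

## 1 Introduction

This article asks whether a kernel method uses scattered data as well as any method can, when neither the position of the points nor the smoothness of the target is under our control. We work in the framework of Griebel, Rieger and Zwicknagl [7], which builds on [3,12]. Thus $(M,\rho,\mu)$ is a doubling space of dimension $d$, and $\mathcal D$ is a self-adjoint operator with Gaussian heat kernel bounds. The kernel $K$ is a function of $\mathcal D$ and reproduces the Besov space $\mathcal B^\sigma_{2,2}(M;\mathcal D)$, where $\sigma>d/2$. We take $M$ compact and without isolated points; see Section 2 for the precise assumptions.

Given a finite set $X\subset M$, data $y_\xi$ and parameters $\alpha_\xi\ge0$, the regularized reconstruction is

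$$\mathcal Ry=\sum_{\xi\in X}c_\xi K(\cdot,\xi),\qquad \sum_{\zeta\in X}K(\xi,\zeta)c_\zeta+\alpha_\xi c_\xi=y_\xi\quad(\xi\in X).\tag{1}$$

We write $\mathcal Rf$ if $y=f|_X$. If all $\alpha_\xi$ vanish, $\mathcal R$ is the interpolation operator $\mathcal I_X$. For a constant parameter $\alpha$, the analysis of [7], which also covers truncated kernels, gives

$$\|f-\mathcal Rf\|_\infty\le C\big(h_X^{\sigma-d/2}+\sqrt\alpha\big)\|f\|_{\mathcal B^\sigma_{2,2}},\qquad h_X:=\max_{x\in M}\operatorname{dist}(x,X).\tag{2}$$

This estimate concerns only the native space of $K$, and it sees only the largest hole of $X$. A natural benchmark is instead the infimum of

$$\operatorname{err}(\mathcal A):=\sup\big\{\|f-\mathcal A(f|_X)\|_r:\ \|f\|_{\mathcal B^s_{p,q}}\le1\big\}\tag{3}$$

over all maps $\mathcal A:\mathbb R^X\to L^r$. These maps may be nonlinear and may depend on $s,p,q,r$.

Our main result is that the single linear system (1) meets this benchmark for every $X$. Fix $\bar s<2\sigma$, let $A_\xi$ be the Voronoi cell of $\xi$, and put

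$$h(x):=\max_{y\in M}\big(\operatorname{dist}(y,X)-\varepsilon\rho(x,y)\big),\qquad \alpha_\xi:=\frac{h(\xi)^{2\sigma}}{\mu(A_\xi)}.\tag{4}$$

Here $\varepsilon>0$ is a small constant depending only on $\bar s$, the space and the kernel. We prove (see Theorems 1 and 3) that

$$\operatorname{err}(\mathcal R)\asymp\inf_{\mathcal A}\operatorname{err}(\mathcal A)\asymp\mathcal E(X)\qquad\text{for all }1\le p,q,r\le\infty,\quad d/p<s<\bar s,\tag{5}$$

with constants independent of $X$. The quantity $\mathcal E(X)$ is defined in (17). For instance, if $q=p>r$, it is equivalent to $\|\operatorname{dist}(\cdot,X)^s\|_\gamma$ with $1/\gamma=1/r-1/p$. No separation of the points is assumed, and $f$ need not belong to the native space. The upper limit $2\sigma$ cannot be raised; see Remark 1.

We deduce (5) from a local estimate (see Theorem 2). Its simplest case, and the accompanying stability bound, are

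$$|f(x)-\mathcal Rf(x)|\le Ch(x)^s\|f\|_{\mathcal B^s_{\infty,\infty}}\quad(0<s<\bar s),\qquad \|\mathcal Ry\|_\infty\le C\max_{\xi\in X}|y_\xi|.\tag{6}$$

Whether regularization is needed for smooth targets depends on the geometry. On a smooth closed manifold, $\mathcal I_X$ itself satisfies the equivalences in (5) for every $X$, provided that $\sigma+d(1/p-1/2)_+<s<2\sigma$ (see Theorem 4). This is false in the generality of [7]. For a Hölder continuous metric on the two-dimensional torus and $\sigma=4$, interpolation of the constant function can have an error as large as $c\,h_X^{2\sigma-1/2}$ (see Theorem 5).

Let us compare these results with earlier work. Optimality of interpolation on the native space is classical. Krieg and Sonnleitner [13,14] determined the infimum of (3) for classical Sobolev spaces on convex domains and compact manifolds, and the description by a norm of the distance function is theirs. Their algorithms are local polynomial methods on decompositions adapted to $X$; see also [15].

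For kernels that invert differential operators, $L^p$ estimates based on exponential decay go back to Matveev [16]. Hangelbroek, Narcowich and Ward [9,10] obtained bounded Lebesgue constants and $L^p$ rates for such kernels and quasi-uniform points on manifolds. DeVore and Ron [4] used slowly varying majorants of the local density to construct kernel approximants with local error bounds, though not from samples. Hangelbroek [8] proved local bounds for surface spline interpolation under conditions on the local density. Estimates below the native smoothness in terms of the mesh ratio appear in [17]. The doubled rate is due to Schaback [19]; see [11,23] for recent developments. To our knowledge, (5) and Theorem 4 are new even for Matérn kernels on the sphere.

Two obstacles arise in the proof. The inverse of $K$ is in general nonlocal, and $\mathcal B^\sigma_{2,2}(M;\mathcal D)$ need not be preserved by multiplication with cut-off functions. We therefore rewrite (1) near each point as an integral equation in $L^2$, where cut-off functions can be used. The integral kernel is truncated in space by finite propagation speed, as in [1,2]. The subsequent commutator argument adapts an idea of Sjöstrand [20], see also [22], and leads to a local inequality with a tail term of the kind used in [5]. Voronoi weights are familiar from irregular sampling [6].

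Section 2 fixes the setting. Section 3 contains a basic sampling estimate and the lower bound in (5). The truncated kernel is constructed in Section 4. In Section 5 we prove (6) and the upper bound in (5). Section 6 treats interpolation.

## 2 Notation and auxiliary results

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the space, the kernel and the fixed parameters $s,\bar s,p,q,r,\kappa$. They never depend on $X$, on length scales or on the functions being estimated. A large parameter $\Lambda$ appears from Section 4 on. Until it has been fixed, dependence on it is indicated by $C_\Lambda$. We put $\|\cdot\|_p:=\|\cdot\|_{L^p(M;d\mu)}$ and $\operatorname{av}_Bf:=\mu(B)^{-1}\int_Bf\,d\mu$.

### 2.1 Metric measure spaces and heat kernels

Let $(M,\rho)$ be a compact metric space without isolated points, normalized so that $\operatorname{diam}M\le1$. Let $\mu$ be a finite Borel measure for which the volumes $V(x,\delta):=\mu(B(x,\delta))$ of open balls satisfy

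$$0<V(x,\lambda\delta)\le C\lambda^dV(x,\delta)\qquad(\lambda\ge1,\ \delta>0).\tag{7}$$

Let $\mathcal D\ge0$ be self-adjoint on the real space $L^2(M;d\mu)$. We assume that $e^{-t\mathcal D}$ has a kernel $p_t$ with $\int p_t(x,y)\,d\mu(y)=1$. We also assume that, for some $\alpha_H>0$, all $0<t\le1$ and $0<\rho(y,y')\le\sqrt t$,

$$|p_t(x,y)|+\Big(\frac{\sqrt t}{\rho(y,y')}\Big)^{\alpha_H}|p_t(x,y)-p_t(x,y')|\le\frac{C\exp(-c\rho(x,y)^2/t)}{\sqrt{V(x,\sqrt t)V(y,\sqrt t)}}.\tag{8}$$

Every compact space in the framework of [7] satisfies these assumptions.

For $Y\subset M$ let $Y^\delta:=\{x:\operatorname{dist}(x,Y)<\delta\}$. Applying (7) at the points of a maximal $2\delta$-separated subset of $Y$ gives

$$\mu(Y^{\lambda\delta})\lesssim\lambda^d\mu(Y^\delta)\qquad(\lambda\ge1).\tag{9}$$

For $\beta,\delta>0$ we set

$$\omega^\beta_\delta(x,y):=\frac1{V(x,\delta+\rho(x,y))}\Big(\frac{\delta}{\delta+\rho(x,y)}\Big)^\beta .$$

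By (7), this function changes by at most a constant factor if $x$ and $y$ are interchanged. The same is true if one of them is moved by a bounded multiple of $\delta$, or by at most $(\delta+\rho(x,y))/2$. Summation over dyadic annuli gives

$$\int_M\omega_\delta^\beta(x,y)\,d\mu(y)\le C(1-2^{-\beta})^{-1},\tag{10}$$

with $C$ depending only on (7). By Schur's test, $\omega^\beta_\delta$ defines an operator on every $L^p$ with norm bounded uniformly in $\delta$. Directly from the definition and (7),

$$\omega_\tau^\beta\lesssim(\delta/\tau)^d\omega_\delta^\beta\quad(\tau\le\delta),\qquad \sum_{\tau\ge\delta}(\delta/\tau)^\beta\omega_\tau^{\beta+1}\lesssim\omega_\delta^\beta,\tag{11}$$

where the sum runs over a geometric sequence of ratio $2$.

### 2.2 Smooth functional calculus

We use the following results of Kerkyacharian and Petrushev [12, Sections 2.5 and 3.1].

**Proposition 1** *(i) Let $F$ be an even Schwartz function, $\beta>0$ and $0<\delta\le1$. Then $F(\delta\sqrt{\mathcal D})$ has a continuous symmetric kernel with*

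$$|F(\delta\sqrt{\mathcal D})(x,y)|\le C\omega_\delta^\beta(x,y).\tag{12}$$

*If $x$ is replaced by $x'$ with $\rho(x,x')\le\delta$, the kernel changes by at most $C(\rho(x,x')/\delta)^{\alpha_H}\omega^\beta_\delta(x,y)$. The constants are bounded by a Schwartz seminorm of $F$.*

*(ii) There is $0<c_0\le1/4$ such that $\cos(y\sqrt{\mathcal D})$ enlarges supports by at most $\delta/2$ whenever $|y|\le c_0\delta$.*

By (7) and (8), the spectral projection of $\sqrt{\mathcal D}$ onto $[0,R]$, $R\ge1$, has a kernel bounded by $CR^d$. A dyadic decomposition then gives

$$|G(\sqrt{\mathcal D})(x,y)|\lesssim\sup_{u\ge0}(1+u)^{d+1}|G(u)|.\tag{13}$$

Since $\omega_\delta^\beta\asymp1$ for $\delta>1$, estimate (12) holds for all $\delta>0$.

**Notation 1** Fix an even Schwartz function $\Phi$ with $\Phi(0)=1$ whose Fourier transform is nonnegative and supported in $[-c_0,c_0]$. Then $\Phi>0$ on $[-4,4]$. The operator $\Phi_\delta:=\Phi(\delta\sqrt{\mathcal D})$ satisfies

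$$\Phi_\delta1=1,\qquad \Phi_\delta(x,y)=0\ \text{ if }\rho(x,y)\ge\delta,\qquad|\Phi_\delta(x,y)|\lesssim V(x,\delta)^{-1}.\tag{14}$$

Fix also an even $\varphi\in C^\infty(\mathbb R)$ with $\varphi=1$ on $[-1,1]$ and support in $[-2,2]$. Put $\varphi_0:=\varphi$ and $\varphi_j(u):=\varphi(2^{-j}u)-\varphi(2^{1-j}u)$ for $j\ge1$.

### 2.3 Besov spaces and reproducing kernels

For $s>0$ and $1\le p,q\le\infty$, the space $\mathcal B^s_{p,q}=\mathcal B^s_{p,q}(M;\mathcal D)$ has the norm

$$\|f\|_{\mathcal B^s_{p,q}}:=\big\|\big(2^{js}\|f_j\|_p\big)_{j\ge0}\big\|_{\ell^q},\qquad f_j:=\varphi_j(\sqrt{\mathcal D})f.$$

Other admissible cut-off functions give equivalent norms [3]. By (12) we have $\|f_j\|_\infty\lesssim2^{jd/p}\|f_j\|_p$. Hence $f=\sum f_j$ converges uniformly, and $f$ is continuous, if $s>d/p$.

We fix $\sigma>d/2$ and an even function $m\in C^\infty(\mathbb R)$ with

$$m(u)\ge c(1+|u|)^{2\sigma},\qquad|m^{(k)}(u)|\le C_k(1+|u|)^{2\sigma-k}\quad(k\ge0).\tag{15}$$

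Let $L:=m(\sqrt{\mathcal D})$. The domain $\mathcal H$ of $L^{1/2}$, with inner product $(u,v)_{\mathcal H}:=\int L^{1/2}u\,L^{1/2}v\,d\mu$, equals $\mathcal B^\sigma_{2,2}$. Its reproducing kernel $K$ is the kernel of $L^{-1}$. We call such kernels *of Matérn type*. They include the kernel of $(1+\mathcal D)^{-\sigma}$ and the kernel $K^{(\sigma)}$ of [7]. By (14), functions in $\mathcal H$ can take arbitrary values on a finite set, so (1) is uniquely solvable.

From now on $\omega_\delta:=\omega_\delta^{2\sigma}$, and $X\subset M$ is finite and nonempty.

## 3 Sampling estimates and lower bounds

The following estimate lets us replace a function by its values at nearby points. Put $\operatorname{osc}_tv(x):=\sup_{\rho(x,y)\le2t}|v(y)-v(x)|$.

**Lemma 1** *For $0<t\le1$ and $v\in\mathcal H$,*

$$\|\operatorname{osc}_tv\|_2\le\tfrac12\|v\|_2+Ct^\sigma\|v\|_{\mathcal H}.\tag{16}$$

*Proof* We have $v_j=\varphi(2^{-j-1}\sqrt{\mathcal D})v_j$. For $\rho(x,y)\le2t$, the Cauchy–Schwarz inequality and (10)–(12) give

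$$|v_j(y)|^2\lesssim(1+2^jt)^d\int\omega_{\max(2^{-j},t)}(x,z)|v_j(z)|^2\,d\mu(z).$$

Therefore $\|\operatorname{osc}_tv_j\|_2\lesssim(1+2^jt)^{d/2}2^{-j\sigma}\|v\|_{\mathcal H}$. Let $0<\eta<1/2$. Since $\sigma>d/2$, the terms with $2^jt>\eta$ contribute at most $C_\eta t^\sigma\|v\|_{\mathcal H}$.

The remaining terms, if there are any, sum to $\varphi(2^{-J}\sqrt{\mathcal D})v$ with $2^Jt\le\eta$. By the Hölder estimate in Proposition 1, they contribute at most $C\eta^{\alpha_H}\|v\|_2$. Now choose $\eta$ small. □

**Definition 1** Let $1\le p,q,r\le\infty$ and $s>d/p$. For $k\ge0$ put $Z_k:=\{x:2^{-k-1}<\operatorname{dist}(x,X)\le2^{-k}\}$. Set $E_k:=0$ if $Z_k=\emptyset$, and otherwise

$$E_k:=2^{-ks}\begin{cases}\mu(Z_k)^{1/r-1/p}&\text{if }r<p,\\ \sup_{x\in Z_k}V(x,2^{-k})^{1/r-1/p}&\text{if }r\ge p.\end{cases}$$

We define

$$\mathcal E(X):=\|(E_k)_{k\ge0}\|_{\ell^\gamma},\qquad1/\gamma:=(1/r-1/q)_+.\tag{17}$$

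Since $V(x,\delta)\gtrsim\delta^d$ for $\delta\le1$, we always have $\mathcal E(X)\lesssim h_X^{s-d(1/p-1/r)_+}$. The lower bound follows by the usual device of placing bump functions in the holes, as in [13].

**Theorem 1** *Let $1\le p,q,r\le\infty$ and $s>d/p$. For every $X$ and every map $\mathcal A:\mathbb R^X\to L^r$, we have $\operatorname{err}(\mathcal A)\gtrsim\mathcal E(X)$.*

*Proof* Consider those $k$ for which $Z_k\ne\emptyset$. If $r<p$, let $Y_k:=Z_k$. Otherwise let $Y_k$ consist of one point at which the supremum in $E_k$ is attained up to a factor $2$. Put

$$\delta_k:=2^{-k-4},\qquad G_k:=Y_k^{2\delta_k},\qquad\psi_k:=\Phi_{\delta_k}\mathbf 1_{G_k}.$$

By (14), $\psi_k=1$ on $Y_k^{\delta_k}$, so (9) gives $\|\psi_k\|_r\gtrsim\mu(G_k)^{1/r}$. Moreover, $\psi_k(x)\ne0$ implies $5\delta_k<\operatorname{dist}(x,X)<19\delta_k$. Thus $\psi_k$ vanishes on $X$, and the $\psi_k$ with $k$ of a fixed parity have disjoint supports.

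Let $f:=\sum_kc_k2^{-ks}\mu(G_k)^{-1/p}\psi_k$ be a finite sum over indices of one parity. By (12), the norm of $\varphi_j(\sqrt{\mathcal D})\Phi_{\delta_k}$ on $L^p$ is at most $C\min\{1,2^{(k-j)(s+1)}\}$. Young's inequality for sequences yields $\|f\|_{\mathcal B^s_{p,q}}\lesssim\|c\|_{\ell^q}$. On the other hand, $\|f\|_r\gtrsim\|(c_kE_k)\|_{\ell^r}$.

The functions $f$ and $-f$ have the same data, so $\mathcal A$ errs by at least $\|f\|_r$ on one of them. Taking the supremum over $\|c\|_{\ell^q}\le1$ and over both parities proves the claim. □

## 4 Truncation of the kernel

We need a kernel that almost reproduces $\mathcal H$ and vanishes exactly beyond a prescribed distance. Rapid decay would not suffice, because the density of $X$ may be arbitrarily large elsewhere.

**Lemma 2** *Let $n$ be an even function satisfying the derivative bounds in (15), and let $F$ be an even Schwartz function. Then, for $\delta>0$,*

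$$\big|\big(n(\sqrt{\mathcal D})F(\delta\sqrt{\mathcal D})\big)(x,y)\big|\lesssim\min(\delta,1)^{-2\sigma}\omega_\delta(x,y).\tag{18}$$

*The constant is uniform over bounded families of $n$ and $F$.*

*Proof* For $\delta>1$ use (13). For $\delta\le1$ apply (12), at scale $\tau=2^{-j}$, to $n(u)F(\delta u)\varphi_j(u)$. The resulting kernel is bounded by

$$C\tau^{-2\sigma}\min\{1,(\tau/\delta)^{2\sigma+d+1}\}\,\omega_\tau^{2\sigma+1}.$$

Summing over $j$ with the help of (11) gives (18). □

For $0<t\le1$ let $k_t:=(1+t^{2\sigma}m)^{-1}$, and let $K_t$ be the kernel of $k_t(\sqrt{\mathcal D})$. It is the reproducing kernel of $\mathcal H$ for the inner product $\int uv\,d\mu+t^{2\sigma}(u,v)_{\mathcal H}$.

**Lemma 3** *Let $0<t\le1$, $\Lambda\ge2$ and $\delta=\Lambda t$. There are continuous kernels $P$ and $Q$ such that $P(x,y)=0$ for $\rho(x,y)\ge\delta$, and*

$$|K_t|+|P|\lesssim\omega_t,\qquad|K_t-P|+|Q|\lesssim\Lambda^{-2\sigma}\omega_\delta.\tag{19}$$

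*Moreover, $P(x,\cdot)\in\mathcal H$, and every $u\in\mathcal H$ satisfies*

$$u(x)=\int P(x,\cdot)u\,d\mu+t^{2\sigma}(u,P(x,\cdot))_{\mathcal H}+\int Q(x,\cdot)u\,d\mu.\tag{20}$$

*Proof* By (15), $|k_t^{(i)}(u)|\lesssim k_t(u)(1+|u|)^{-i}$. Hence $n_t:=mk_t$ satisfies the derivative bounds in (15) uniformly in $t$. Write

$$k_t(u)=\varphi(tu)-t^{2\sigma}n_t(u)\varphi(tu)+k_t(u)(1-\varphi(tu)).$$

The first two terms have kernels bounded by $C\omega_t$, by (12) and (18). The dyadic piece of the third term at scale $\tau\lesssim t$ has a kernel bounded by $C(\tau/t)^{2\sigma}\omega_\tau$. Since $2\sigma>d$, (11) gives $|K_t|\lesssim\omega_t$.

As $k_t$ is a symbol of negative order, we can write $k_t(u)=\int\hat k_t(y)\cos(yu)\,dy$ with $\hat k_t\in L^1(\mathbb R)$. We have $k_t=1-t^{2\sigma}n_t$. The standard estimate for Fourier transforms of symbols [21, Chapter VI, §4], applied to $n_t$, therefore gives

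$$|\hat k_t^{(i)}(y)|\lesssim t^{2\sigma}|y|^{-1-2\sigma-i}\qquad(y\ne0,\ i\ge0).$$

Define $k_{t,\delta}$ by $\hat k_{t,\delta}(y):=\hat k_t(y)\varphi(2y/(c_0\delta))$, and let $P$ be the kernel of $k_{t,\delta}(\sqrt{\mathcal D})$. The support property follows from Proposition 1(ii). Decomposing $1-\varphi=\sum_{i\ge1}\varphi_i$, we obtain

$$k_t(u)-k_{t,\delta}(u)=\Lambda^{-2\sigma}\sum_{i\ge1}2^{-2\sigma i}F_i(2^i\delta u),$$

where the $F_i$ are even and uniformly bounded in the Schwartz space. Now (11) and (12) give $|K_t-P|\lesssim\Lambda^{-2\sigma}\omega_\delta\le\omega_t$.

Let $Q$ be the kernel of $\big((k_t-k_{t,\delta})(1+t^{2\sigma}m)\big)(\sqrt{\mathcal D})$. By (18), the kernel of $t^{2\sigma}LF_i(2^i\delta\sqrt{\mathcal D})$ is at most $C\omega_\delta$. For $2^i\delta\le1$ this holds because $\tau^{-2\sigma}\omega_\tau$ decreases in $\tau$, and otherwise because $t^{2\sigma}\lesssim\omega_\delta$. Summing over $i$ completes the proof of (19).

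Finally, $mk_{t,\delta}$ is bounded, so $P(x,\cdot)=(mk_{t,\delta})(\sqrt{\mathcal D})K(x,\cdot)\in\mathcal H$. Formula (20) expresses the identity $1=k_{t,\delta}/k_t+(k_t-k_{t,\delta})/k_t$. □

## 5 Regularized reconstruction

### 5.1 Mesh functions and regularization parameters

Let $\pi:M\to X$ be a Borel map that assigns to each point a nearest point of $X$. The Voronoi cells $A_\xi:=\pi^{-1}(\xi)$ have positive measure. We identify vectors indexed by $X$ with functions that are constant on these cells.

**Definition 2** A *mesh function of slope $\varepsilon$* is an $\varepsilon$-Lipschitz function $h:M\to(0,1]$ with $h\ge\operatorname{dist}(\cdot,X)$. Given $h$, we write

$$\alpha_\xi=a_\xi\,h(\xi)^{2\sigma}/\mu(A_\xi).\tag{21}$$

Let $0<\kappa\le1$. The parameters are *$\kappa$-admissible* if $0\le a_\xi\le1/\kappa$ for all $\xi$. They are *$\kappa$-stable* if, in addition, each $\xi$ satisfies

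$$a_\xi\ge\kappa\qquad\text{or}\qquad\operatorname{dist}(\xi,X\setminus\{\xi\})\ge\kappa h(\xi).$$

For $\varepsilon<1$, the function in (4) is a mesh function of slope $\varepsilon$. It is positive because $M$ has no isolated points. The parameters in (4) are $1$-stable for every $X$.

**Notation 2** Let $\Lambda\ge2$, let $h$ be a mesh function of slope $\varepsilon\le1/(20\Lambda)$, and put $\delta(x):=\Lambda h(x)$. We define

$$\Omega U(x):=\int\omega_{\delta(x)}(x,y)U(y)\,d\mu(y),\qquad u^*(x):=\sup_{B(x,h(x))}|u|.$$

When a point $x_0$ is fixed, we abbreviate $t:=h(x_0)$, $\delta:=\Lambda t$ and $B_k:=B(x_0,k\delta)$.

We have $t/2\le h\le3t/2$ on $B_{10}$. Since $\rho(y,\pi y)\le h(y)\le h(\pi y)+\varepsilon\rho(y,\pi y)$, it follows for $k\le9$ that

$$y\in B_k\ \text{ or }\ \pi y\in B_k\quad\Longrightarrow\quad\rho(y,\pi y)\le2t\ \text{ and }\ y,\pi y\in B_{k+1}.\tag{22}$$

Note also that $\operatorname{av}_{B_k}U\lesssim\Omega U(x_0)$ for $U\ge0$ and $1\le k\le10$.

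**Lemma 4** *(i) If $d/p\le s\le\bar s<2\sigma$, then $\|h^{-s}\Omega U\|_p\le C\|h^{-s}U\|_p$, with $C$ independent of $\Lambda$, $s$ and $p$.*

*(ii) If $U\ge0$ and $N(y)\gtrsim\operatorname{av}_{B(y,\delta(y)/2)}U$ for all $y$, then $\Omega U\lesssim\Omega N$.*

*Proof* We have $\delta(y)\le\delta(x)+\rho(x,y)\asymp\delta(y)+\rho(x,y)$. Hence

$$(h(y)/h(x))^s\,\omega_{\delta(x)}(x,y)\lesssim\min\big\{\omega_{\delta(x)}^{2\sigma-s}(x,y),\ \omega^s_{\delta(y)}(y,x)\big\}.$$

The first bound and (10) settle (i) for $p=\infty$. For $p<\infty$, Schur's test bounds the norm by $C(1-2^{-s})^{-1/p}\le C(1-2^{-s})^{-s/d}$, which is bounded for $0<s\le\bar s$.

For (ii), let $y'\in B(y,\delta(y)/4)$. Then $y\in B(y',\delta(y')/2)$, these two balls have comparable measure, and $\omega_{\delta(x)}(x,y')\asymp\omega_{\delta(x)}(x,y)$. Insert the hypothesis into $\Omega N(x)$ and apply Fubini's theorem. □

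### 5.2 Stability

The next proposition is the central step. It gives weighted $L^p$ bounds for the system (1) with an additional source term.

**Proposition 2** *Let $0<\bar s<2\sigma$ and $0<\kappa\le1$. There is $\Lambda\ge2$ with the following property. Let $h$ be a mesh function of slope $1/(20\Lambda)$, and let the parameters be $\kappa$-stable. Suppose that $u\in\mathcal H$, $\nu\in\mathbb R^X$ and bounded Borel functions $g,z$ satisfy*

$$(u,v)_{\mathcal H}=\int gv\,d\mu+\int(h\circ\pi)^{-2\sigma}\nu\,(v\circ\pi)\,d\mu\quad(v\in\mathcal H),\qquad u(\xi)+a_\xi\nu_\xi=z(\xi)\quad(\xi\in X).\tag{23}$$

*Put $F(x_0):=t^{2\sigma}\operatorname{av}_{B_5}|g|+\sup_{B_5}|z|$. Then*

$$\|h^{-s}u^*\|_p\lesssim\|h^{-s}F\|_p\qquad\text{for }1\le p\le\infty,\quad d/p\le s\le\bar s.\tag{24}$$

*Proof* We leave $\Lambda$ free until the last step. Put

$$U:=|u|+|\nu|,\qquad N(x):=\big(\operatorname{av}_{B(x,\delta(x))}U^2\big)^{1/2},\qquad\theta:=\min(1,\sigma).$$

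*Step 1: Localization.* Fix $x_0$, and set $\tilde\nu:=(t/h\circ\pi)^{2\sigma}\nu$ and $\tilde a:=(h\circ\pi/t)^{2\sigma}a$. On $B_5$ these are comparable to $\nu$ and $a$. By (20) and (23),

$$u(x)=\int P(x,y)(u+t^{2\sigma}g)(y)\,d\mu(y)+\int P(x,\pi y)\tilde\nu(y)\,d\mu(y)+\int Q(x,y)u(y)\,d\mu(y).\tag{25}$$

Let $\chi:M\to[0,1]$ be $\delta^{-1}$-Lipschitz, equal to $1$ on $B_2$ and equal to $0$ outside $B_3$. By (22), the function $\nu_1:=(\chi\circ\pi)\tilde\nu$ equals $\tilde\nu$ on $B_1$ and vanishes outside $B_4$. The product $\chi u$ need not belong to $\mathcal H$. We replace it by

$$w(x):=\int K_t(x,y)(\chi u)(y)\,d\mu(y)+\int K_t(x,\pi y)\nu_1(y)\,d\mu(y),$$

which does, and we put $e:=w-\chi u$. Subtracting $\chi(x)$ times (25) gives

$$\begin{aligned}e(x)={}&\int\big[(K_t-P)(x,y)(\chi u)(y)+(K_t-P)(x,\pi y)\nu_1(y)\big]\,d\mu(y)\\&+\int\big[P(x,y)(\chi(y)-\chi(x))u(y)+P(x,\pi y)(\chi(\pi y)-\chi(x))\tilde\nu(y)\big]\,d\mu(y)\\&-\chi(x)\int\big[t^{2\sigma}P(x,y)g(y)+Q(x,y)u(y)\big]\,d\mu(y).\end{aligned}$$

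By the support property of $P$ and (22), only $y\in B_5$ contribute to the first two lines. Moreover, $|\chi(y)-\chi(x)|\le\Lambda^{-\theta}(\rho(x,y)/t)^\theta$. Thus (19) yields

$$|e(x)|\le C\Lambda^{-\theta}\int_{B_5}(\omega_t^\sigma+\omega_\delta)(x,y)U(y)\,d\mu(y)+\mathbf 1_{B_4}(x)\big(C\Lambda^{-\theta}\Omega U(x_0)+C_\Lambda F(x_0)\big).$$

By (22), the same bound holds for $|e(\pi x)|$ if $x\in B_4$. Let

$$Y:=\|e\|_2+\|(\chi z+e)\circ\pi\|_{L^2(B_4)}.$$

Schur's test gives

$$\mu(B_1)^{-1/2}\,Y\le C\Lambda^{-\theta}\big((\operatorname{av}_{B_5}U^2)^{1/2}+\Omega U(x_0)\big)+C_\Lambda F(x_0).\tag{26}$$

*Step 2: An energy estimate.* The reproducing property of $K_t$ and the second equation in (23) show that

$$t^{2\sigma}(w,v)_{\mathcal H}=-\int ev\,d\mu+\int\nu_1(v\circ\pi)\,d\mu\quad(v\in\mathcal H),\qquad w\circ\pi+\tilde a\nu_1=(\chi z+e)\circ\pi.\tag{27}$$

Set $W^2:=t^{2\sigma}\|w\|_{\mathcal H}^2+\int\tilde a\nu_1^2\,d\mu$. Taking $v=w$ gives

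$$W^2\le Y(\|w\|_2+\|\nu_1\|_2).$$

We claim that both norms on the right are at most $C(W+Y)$.

Outside $B_3$ we have $w=e$, and on $B_3$ we have $|w|\le|w\circ\pi|+\operatorname{osc}_tw$. Since $a\le1/\kappa$, (27) gives $\|w\circ\pi\|_{L^2(B_3)}\lesssim W+Y$. Lemma 1 now implies $\|w\|_2\lesssim W+Y$.

On the cells with $a_\xi\ge\kappa$, the $L^2$ norm of $\nu_1$ is at most $CW$. Let $X'$ consist of the points $\xi\in X\cap B_3$ with $a_\xi<\kappa$, and put $S^2:=\sum_{\xi\in X'}\mu(A_\xi)\nu_{1,\xi}^2$. Each point of $X'$ has distance at least $\kappa t/2$ from the rest of $X$. By (14), the function

$$v:=\Phi_{\kappa t/8}\Big(\sum_{\xi\in X'}\nu_{1,\xi}\mathbf 1_{B(\xi,\kappa t/8)}\Big)$$

equals $\nu_{1,\xi}$ at each $\xi\in X'$ and vanishes on $X\setminus X'$. Since $B(\xi,\kappa t/8)\subset A_\xi$ for $\xi\in X'$, the spectral theorem gives $\|v\|_2+t^\sigma\|v\|_{\mathcal H}\lesssim S$. Inserting $v$ into (27), we obtain $S^2\lesssim(W+Y)S$. This proves the claim.

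It follows that $W\lesssim Y$, and hence $\|U\|_{L^2(B_1)}\lesssim\|\chi u\|_2+\|\nu_1\|_2\lesssim Y$.

*Step 3: Absorption.* Cover $B_5$ by a bounded number of balls $B'$ of radius $\delta/8$ with centers in $B_5$. For $y\in B'$ we have $B'\subset B(y,\delta(y))$, and thus $(\operatorname{av}_{B'}U^2)^{1/2}\lesssim N(y)$. Averaging over $y\in B'$ and summing gives $(\operatorname{av}_{B_5}U^2)^{1/2}\lesssim\Omega N(x_0)$. Combining this with Step 2, (26) and Lemma 4(ii), we arrive at

$$N\le C\Lambda^{-\theta}\,\Omega N+C_\Lambda F\qquad\text{on }M.\tag{28}$$

The function $h^{-s}N$ is bounded. By Lemma 4(i), we can therefore fix $\Lambda$, independently of $s$ and $p$, so that the first term on the right is absorbed in the norm $\|h^{-s}\cdot\|_p$. This gives $\|h^{-s}N\|_p\lesssim\|h^{-s}F\|_p$.

Finally, (25) and (19) imply $u^*\le C_\Lambda(\Omega U+F)$. Another application of Lemma 4 proves (24). □

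### 5.3 Error estimates

We treat one dyadic block $f_j$ at a time. With $\tau:=2^{-j}$ and $b:=(\varphi(\cdot/2)/\Phi)(\tau\sqrt{\mathcal D})f_j$, we have $f_j=\Phi_\tau b$ and $\|b\|_p\lesssim\|f_j\|_p$. We split $f_j=f'+f''$ into a part that the points resolve and a part that they do not:

$$f':=\Phi_\tau(b\mathbf 1_{\{h\le\tau\}}),\qquad f'':=\Phi_\tau(b\mathbf 1_{\{h>\tau\}}).$$

By (14), $|f''|\lesssim G$, where

$$G(x):=\operatorname{av}_{B(x,\tau)}\big(|b|\mathbf 1_{\{h>\tau\}}\big).$$

Let $b^\sharp(x_0):=(\operatorname{av}_{B_6}|b|^p)^{1/p}$ if $h(x_0)\ge\tau/2$, with the usual modification for $p=\infty$. Let $b^\sharp(x_0):=0$ otherwise.

**Lemma 5** *For $0<s<2\sigma$ and $0\le s_0\le s$,*

$$\|h^{2\sigma-s}Lf'\|_p+\|h^{-s}(h/\tau)^{s_0}b^\sharp\|_p\lesssim\tau^{-s}\|b\|_p,\qquad\sup_{B_5}G\le C_\Lambda(t/\tau)^{d/p}b^\sharp(x_0).\tag{29}$$

*Proof* If $h(y)\le\tau$, then $h(x)\le\tau+\rho(x,y)$. Hence (18) gives

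$$h(x)^{2\sigma-s}|Lf'(x)|\lesssim\tau^{-s}\int\omega_\tau^s(x,y)|b(y)|\,d\mu(y),$$

which bounds the first term. Next, $\delta(x)\asymp\delta(y)$ whenever $\rho(x,y)<6\delta(x)$, so Fubini's theorem gives $\|b^\sharp\|_p\lesssim\|b\|_p$. This bounds the second term, because $h\ge\tau/2$ wherever $b^\sharp\ne0$.

If $G(x)\ne0$ for some $x\in B_5$, then $h(x)>(1-\varepsilon)\tau$. Consequently $\tau\le2t$ and $B(x,\tau)\subset B_6$. Hölder's inequality and (7) give the last assertion. □

**Theorem 2** *Let $0<\bar s<2\sigma$ and $0<\kappa\le1$. There is $\varepsilon\in(0,1)$ such that the following holds for every $X$, every mesh function $h$ of slope $\varepsilon$ and all $\kappa$-stable parameters.*

*(i) For all data, $\|\mathcal Ry\|_\infty\lesssim\max_{\xi\in X}|y_\xi|$.*

*(ii) Put $M_k:=\{x:2^{-k-1}<h(x)\le2^{-k}\}$. If $1\le p,q\le\infty$ and $d/p<s<\bar s$, then*

$$\Big\|\Big(2^{ks}\|(f-\mathcal Rf)^*\|_{L^p(M_k)}\Big)_{k\ge0}\Big\|_{\ell^q}\lesssim\|f\|_{\mathcal B^s_{p,q}}.\tag{30}$$

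*In particular, $\|h^{-s}(f-\mathcal Rf)\|_p\lesssim\|f\|_{\mathcal B^s_{p,p}}$.*

*Proof* Take $\Lambda$ from Proposition 2 and $\varepsilon:=1/(20\Lambda)$. Write the coefficients in (1) as $c_\xi=\mu(A_\xi)h(\xi)^{-2\sigma}\nu_\xi$. Then $u=\mathcal Ry$ solves (23) with $g=0$ and $z=y$, extended by zero. Estimate (24) with $s=0$ and $p=\infty$ gives (i).

Similarly, $u:=\mathcal Rf_j-f'$ solves (23) with $g=-Lf'$ and $z=f''$, and we have $f_j-\mathcal Rf_j=f''-u$. By Lemma 5,

$$F+(f'')^*\lesssim\Omega(h^{2\sigma}|Lf'|)+(h/\tau)^{d/p}b^\sharp.$$

Hence (24), Lemma 4(i) and (29) yield

$$\|h^{-s}(f_j-\mathcal Rf_j)^*\|_p\lesssim2^{js}\|f_j\|_p.\tag{31}$$

The range of $s$ is open, so we may apply (31) with $s\pm\eta$ for a small $\eta>0$. This gives

$$2^{ks}\|(f_j-\mathcal Rf_j)^*\|_{L^p(M_k)}\lesssim2^{-\eta|j-k|}\,2^{js}\|f_j\|_p.$$

Since $\sum f_j$ converges uniformly, we can sum over $j$. Young's inequality proves (30). □

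Theorem 2 includes interpolation at points that are separated relative to a mesh function of slope $\varepsilon$. In particular, the choice $h\equiv h_X$ gives bounded Lebesgue constants for quasi-uniform sets. For arbitrary sets we obtain our main result.

**Theorem 3** *Let $0<\bar s<2\sigma$ and $0<\kappa\le1$, and take $\varepsilon$ from Theorem 2. For an arbitrary finite nonempty set $X\subset M$, let $h$ be given by (4). Choose any $\kappa$-stable parameters, for example those in (4). Then, for all $1\le p,q,r\le\infty$ and $d/p<s<\bar s$,*

$$\operatorname{err}(\mathcal R)\asymp\inf_{\mathcal A}\operatorname{err}(\mathcal A)\asymp\mathcal E(X),$$

*with constants independent of $X$.*

*Proof* By Theorem 1, it suffices to show $\operatorname{err}(\mathcal R)\lesssim\mathcal E(X)$. Define $E_k'$ like $E_k$, with $M_k$ in place of $Z_k$. Put $M_k':=M_{k-1}\cup M_k\cup M_{k+1}$ and $e:=f-\mathcal Rf$. We first show that

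$$\|e\|_{L^r(M_k)}\lesssim E_k'\,2^{ks}\|e^*\|_{L^p(M_k')}.$$

For $r\le p$ this is Hölder's inequality. Let $r>p$ and $x\in M_k$. On the ball $B(x,h(x)/2)\subset M_k'$ we have $e^*\ge|e(x)|$. Thus $|e(x)|\lesssim V(x,2^{-k})^{-1/p}\|e^*\|_{L^p(M_k')}$, and the claim follows from $\|e\|_r\le\|e\|_p^{p/r}\|e\|_\infty^{1-p/r}$, applied on $M_k$.

By (30) and Hölder's inequality for sequences, we obtain $\operatorname{err}(\mathcal R)\lesssim\|(E_k')\|_{\ell^\gamma}$.

It remains to compare $E_k'$ with $E_k$. For $x\in M_k$ let $y$ attain the maximum in (4). Then $y\in Z_i$ for some $i\le k$, and $\rho(x,y)<2^{-i}/\varepsilon$. If $r\ge p$, we use $V(x,2^{-k})\gtrsim2^{-(k-i)d}V(y,2^{-i})$. If $r<p$, we use (9), which gives

$$\mu(M_k)\lesssim\sum_{i\le k}\mu\big(Z_i^{2^{-i-2}}\big)\lesssim\sum_{i\le k+1}\mu(Z_i).$$

In both cases,

$$E_k'\lesssim\sum_{i\le k+1}2^{-(k-i)(s-d(1/p-1/r)_+)}E_i.$$

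Since $s>d/p$, Young's inequality gives $\|(E_k')\|_{\ell^\gamma}\lesssim\mathcal E(X)$. □

**Corollary 1** *Let $1\le p,q,r\le\infty$ and $s>d/p$.*

*(i) For every $X$ and every $f\in\mathcal B^s_{p,q}$,*

$$\|f\|_r\lesssim\mathcal E(X)\|f\|_{\mathcal B^s_{p,q}}+\max_{\xi\in X}|f(\xi)|.$$

*Up to a constant, the factor $\mathcal E(X)$ is the smallest possible for each $X$.*

*(ii) If $q=p>r$ and $X$ consists of $n$ independent points with law $\mu/\mu(M)$, then $\mathbb E\,\mathcal E(X)\lesssim n^{-s/d}$.*

*Proof* For (i), choose a kernel with $2\sigma>\max(s,d)$ and a number $\bar s\in(s,2\sigma)$. Write $f=(f-\mathcal Rf)+\mathcal Rf$ and apply Theorems 3 and 2(i). Sharpness follows from the functions constructed in the proof of Theorem 1.

In (ii), we have $\mathcal E(X)^\gamma\asymp\int\operatorname{dist}(x,X)^{s\gamma}\,d\mu(x)$ and $\mathbb P(\operatorname{dist}(x,X)\ge t)\le e^{-cnt^d}$. Integrate and apply Jensen's inequality. □

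Part (i) yields the exponent $s-d(1/p-1/r)_+$ that was anticipated in [7, footnote 1], here with the maximum norm on the data. By part (ii), the kernel method of Theorem 3 loses no logarithmic factor at random points when $q=p>r$.

**Remark 1** The limit $2\sigma$ is imposed by the trial space. Choose $x$ with $\operatorname{dist}(x,X)=h_X$, and put $\delta:=h_X/2$ and $v:=\Phi_\delta\mathbf 1_{B(x,\delta)}$. Then $v$ vanishes on $X$. Hence every $u\in\operatorname{span}\{K(\cdot,\xi):\xi\in X\}$ satisfies

$$\int(1-u)Lv\,d\mu=m(0)V(x,\delta).$$

By (18), $\|Lv\|_1\lesssim\delta^{-2\sigma}V(x,\delta)$, so $\|1-u\|_\infty\gtrsim h_X^{2\sigma}$. For $p=q=r=\infty$ and $s>2\sigma$, no method with values in this span is therefore optimal.

## 6 Interpolation at arbitrary points

We now drop the stability condition, so that $a_\xi$ may vanish even inside tight clusters.

### 6.1 Smooth manifolds

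**Theorem 4** *Let $M$ be a closed connected $C^\infty$ Riemannian manifold of dimension $d$, and let $\mathcal D=-\Delta$. Let $1\le p,q,r\le\infty$ and*

$$s_0:=\sigma+d(1/p-1/2)_+<s<2\sigma.$$

*For each $0<\kappa\le1$ there is $\varepsilon\in(0,1)$ such that (30) holds for every $X$, every mesh function of slope $\varepsilon$ and all $\kappa$-admissible parameters. Moreover,*

$$\operatorname{err}(\mathcal I_X)\asymp\inf_{\mathcal A}\operatorname{err}(\mathcal A)\asymp\mathcal E(X)$$

*for every finite nonempty $X$, with constants independent of $X$.*

*Proof* Fix $\bar s\in(s,2\sigma)$ and note that $s_0>d/p$. We prove (31) for all exponents between $s_0$ and $\bar s$, with $\varepsilon=1/(20\Lambda)$ and $\Lambda$ large. Then (30) follows as before. The last assertion follows from the proof of Theorem 3, since vanishing parameters are admissible for every mesh function.

Let $\mathcal H_\alpha$ consist of those $v\in\mathcal H$ with $v(\xi)=0$ whenever $\alpha_\xi=0$. We equip it with the inner product

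$$(u,v)_\alpha:=(u,v)_{\mathcal H}+\sum_{\alpha_\xi>0}\alpha_\xi^{-1}u(\xi)v(\xi).$$

By (1), the error $e:=f_j-\mathcal Rf_j$ belongs to $\mathcal H_\alpha$ and satisfies

$$(e,v)_\alpha=(f_j,v)_{\mathcal H}\qquad(v\in\mathcal H_\alpha).\tag{32}$$

In particular, $\|e\|_\infty\lesssim\|f_j\|_{\mathcal H}\lesssim2^{js_0}\|f_j\|_p$. If $\max h>2\varepsilon$, then $h\ge\varepsilon$ everywhere, and (31) follows with a constant $C_\Lambda$. We may thus assume $\delta(x)\le1/10$ for all $x$.

*Step 1: Local inequalities.* Fix $x_0$, and let $v\in\mathcal H_\alpha$ be supported in $B_5$. Admissibility gives $\|v\circ\pi\|_2\lesssim t^\sigma\|v\|_\alpha$. By Lemma 1 and the bound $K_t(x,x)\lesssim t^{-d}$,

$$\|v\|_2+t^{d/2}\|v\|_\infty\lesssim t^\sigma\|v\|_\alpha.\tag{33}$$

Put $\|v\|_{(\lambda)}:=\|(1+\delta^2\mathcal D)^{\lambda/2}v\|_2$ and $\sigma':=\sigma-1/4>0$. From (33) we get $\|v\|_{(0)}\lesssim\Lambda^{-\sigma}\delta^\sigma\|v\|_\alpha$ and $\|v\|_{(\sigma)}\lesssim\delta^\sigma\|v\|_\alpha$. Interpolation between these bounds gives

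$$\|v\|_{(\sigma')}\lesssim\Lambda^{-1/4}\delta^\sigma\|v\|_\alpha.\tag{34}$$

Suppose in addition that $v$ is supported in $B_1$, and that $u\in\mathcal H$ vanishes on $B_2$. Apply (18) to $L\varphi(\eta\sqrt{\mathcal D})$ and let $\eta\to0$. Together with (33), this gives

$$|(u,v)_{\mathcal H}|\lesssim\delta^{-2\sigma}\,\Omega|u|(x_0)\,\|v\|_1\lesssim\Lambda^{-2\sigma}t^{-\sigma}\delta^{d/2}\,\Omega|u|(x_0)\,\|v\|_\alpha.\tag{35}$$

*Step 2: A commutator estimate.* Let $\mathcal C(x)$ be the set of smooth functions $\chi$ with compact support in $B(x,\delta(x))$ and $|\nabla^k\chi|<\delta(x)^{-k}$ for $0\le k\le2\lceil\sigma\rceil+4$. For $\chi\in\mathcal C(x_0)$ and $0\le\lambda\le\sigma$ we have

$$\|\chi v\|_{(\lambda)}+\|[\delta^2\mathcal D,\chi]v\|_{(\lambda-1)}\lesssim\|v\|_{(\lambda)}.\tag{36}$$

For integer indices this follows from the Leibniz rule and elliptic regularity, with duality for the negative index. The other indices follow by interpolation. We claim that

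$$|(\chi u,v)_{\mathcal H}-(u,\chi v)_{\mathcal H}|\lesssim\delta^{-2\sigma}\|u\|_{(\sigma')}\|v\|_{(\sigma')}\qquad(u,v\in\mathcal H).\tag{37}$$

Decompose $L=\sum_i(m\varphi_i)(\sqrt{\mathcal D})$. The sum of the terms with $2^i\delta\le1$ has norm at most $C\delta^{-2\sigma}$ on $L^2$, so it satisfies (37).

Every other term has the form $2^{2\sigma i}T_iT_i'$. Both factors are of the type $\psi(2^{-2i}\mathcal D)$, with $\psi$ in a bounded subset of $C_c^\infty((0,\infty))$. Represent $\psi$ by its Fourier transform and apply Duhamel's formula to the commutator of $\chi$ with the unitary group of $2^{-2i}\mathcal D$. This group is isometric for each norm $\|\cdot\|_{(\lambda)}$. Hence (36) and the spectral theorem give

$$\|[T_i,\chi]u\|_{(\sigma'-1)}\lesssim(2^i\delta)^{-2}\|u\|_{(\sigma')},\qquad\|T_iv\|_{(1-\sigma')}\lesssim(2^i\delta)^{1-2\sigma'}\|v\|_{(\sigma')},$$

and the same bounds hold for $T_i'$. Since $[T_iT_i',\chi]=T_i[T_i',\chi]+[T_i,\chi]T_i'$ and $[T_i,\chi]$ is antisymmetric, the $i$-th term contributes at most

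$$C\delta^{-2\sigma}(2^i\delta)^{-1/2}\|u\|_{(\sigma')}\|v\|_{(\sigma')}.$$

Summation over $i$ proves (37).

*Step 3: The local energy.* Define the bounded, lower semicontinuous function

$$N(x):=h(x)^\sigma\delta(x)^{-d/2}\sup_{\chi\in\mathcal C(x)}\|\chi e\|_\alpha.$$

Apply (33) to $\chi e$, where $\chi$ equals a fixed positive constant on $B(x,\delta(x)/2)$. This gives $e^*\le C_\Lambda N$ and $\operatorname{av}_{B(x,\delta(x)/2)}|e|\lesssim N(x)$. By Lemma 4(ii), $\Omega|e|\lesssim\Omega N$.

Let $\zeta$ be a smooth cut-off function at scale $\delta$, equal to $1$ on $B_2$ and supported in $B_3$. It is a sum of boundedly many functions, each supported in a ball $B'$ of radius $\delta/8$ and lying in a fixed multiple of $\mathcal C(y)$ for all $y\in B'$. Therefore

$$t^\sigma\delta^{-d/2}\|\zeta e\|_\alpha\lesssim\Omega N(x_0).$$

Now let $\chi\in\mathcal C(x_0)$ and $v:=\chi^2e$. By (33) and (36), $\|v\|_\alpha\lesssim\|\chi e\|_\alpha$. The point terms in $(\cdot,\cdot)_\alpha$ commute with multiplication by $\chi$, so (32) gives

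$$\|\chi e\|_\alpha^2=\big[(\chi\zeta e,\chi e)_{\mathcal H}-(\zeta e,\chi^2e)_{\mathcal H}\big]-((1-\zeta)e,v)_{\mathcal H}+(f_j,v)_{\mathcal H}.$$

By (34) and (37), the bracket is at most $C\Lambda^{-1/2}\|\zeta e\|_\alpha\|\chi e\|_\alpha$. The next term is estimated by (35). In the last term we use the splitting $f_j=f'+f''$ from Section 5.3. By (33),

$$|(f',v)_{\mathcal H}|\lesssim t^{\sigma-d/2}\|Lf'\|_{L^1(B_1)}\|v\|_\alpha.$$

Put $f^\circ:=\Phi_\tau(b\mathbf 1_{B_3\cap\{h>\tau\}})$, which vanishes unless $\tau\le2t$. Let $\tilde p:=\min(p,2)$. By (12), the operator $(1+\tau^2\mathcal D)^{\sigma/2}\Phi_\tau$ maps $L^{\tilde p}$ to $L^2$ with norm at most $C\tau^{-d(1/\tilde p-1/2)}$. Hence

$$t^\sigma\delta^{-d/2}\|f^\circ\|_{\mathcal H}\le C_\Lambda(t/\tau)^{s_0}b^\sharp(x_0).$$

The remainder $f''-f^\circ$ is bounded by $CG$. It vanishes on $B_2$, because $G(x)\ne0$ for $x\in B_2$ forces $\tau\le2t$ and thus $B(x,\tau)\subset B_3$. So (35) applies to it.

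Collecting these estimates and using $2\sigma>1$, we obtain

$$N\le C\Lambda^{-1/2}\,\Omega N+C_\Lambda\Big(\Omega\big(h^{2\sigma}|Lf'|+G\big)+(h/\tau)^{s_0}b^\sharp\Big).$$

For large $\Lambda$ we absorb the first term, as after (28). Lemmas 4 and 5 then give $\|h^{-s}N\|_p\lesssim\tau^{-s}\|b\|_p$. Since $e^*\lesssim N$, this proves (31). □

Theorem 4 also applies to the scheme (1) with a constant parameter $0\le\alpha\le h_X^{2\sigma-d}$, which is admissible for $h\equiv h_X$. On a smooth closed manifold, this scheme thus satisfies $\|f-\mathcal Rf\|_\infty\lesssim h_X^s\|f\|_{\mathcal B^s_{\infty,\infty}}$ for $\sigma<s<2\sigma$ and every $X$.

### 6.2 A counterexample for a Hölder continuous metric

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, and let $w:\mathbb T^2\to[1/2,2]$ be continuous. The Laplace–Beltrami operator of the metric $w(dx^2+dy^2)$ is $\mathcal D_w=-w^{-1}\Delta$, acting on $L^2(w\,dx\,dy)$. It satisfies the assumptions of Section 2 with $d=2$; see [18]. We use the kernel of $(1+\mathcal D_w)^{-4}$. Thus $\sigma=4$ and $\mathcal H=\{u\in H^2:\mathcal D_wu\in H^2\}$.

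**Theorem 5** *There are a Hölder continuous function $w:\mathbb T^2\to[1/2,2]$ and finite sets $X_n\subset\mathbb T^2$ with $h_{X_n}\to0$ such that, for this kernel,*

$$\|1-\mathcal I_{X_n}1\|_\infty\ge c\,h_{X_n}^{15/2}.$$

*In particular, interpolation is not optimal for $p=q=r=\infty$ and $15/2<s<8$.*

The idea is that fine oscillations of $w$ turn the condition $u=0$ on a line into a nonlocal condition on $\mathcal D_wu$ along that line.

*Proof* The error $1-\mathcal I_X1$ is the orthogonal projection of $1$ onto the functions in $\mathcal H$ that vanish on $X$. Among these functions it minimizes

$$J_w(u):=\int\big(|(1+\mathcal D_w)^2u|^2-2u\big)\,w\,dx\,dy.$$

*Step 1: A problem in one variable.* For $U\in H_0^4(-1,1)$ with $U(0)=0$, put $j(U):=\int(|U^{(4)}|^2-2U)$. Let $j_0$ be the minimum of $j$ under the additional constraint $U''(0)=0$.

The minimizer without this additional constraint is even. It solves $U^{(8)}=1$ up to a point mass at $0$, so it is of class $C^6$ and $U'(0)=U'''(0)=U^{(5)}(0)=0$. If also $U''(0)=0$, then $U=y^4(1-y)^4/8!$ on $[0,1]$, which contradicts $U^{(5)}(0)=0$. Hence the minimum of $j$ is smaller than $j_0$.

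By density, we can fix $U_0\in C_c^\infty(-1,1)$ with $U_0(0)=0$ and $j(U_0)<j_0$. Necessarily $U_0''(0)\ne0$. The minimum of $j$ for a prescribed value of $U''(0)$ is a convex quadratic function of that value. Together with Poincaré's inequality, this gives

$$j(U)\ge j_0-C|U''(0)|,\qquad j(U)\ge\tfrac12\|U^{(4)}\|_2^2-C.\tag{38}$$

*Step 2: The effect of a nonlocal constraint.* For small $\ell>0$ let $S:=\{|y|<\ell\}$ and $\Gamma:=\{y=0\}$. Fix $0\le A\in C_c^\infty(-1,2)$ with $A=1$ on $[0,1]$, and put

$$\vartheta(x):=1+\eta\ell^{-1/2}A(x/\ell),\qquad u_0(x,y):=\ell^8\vartheta(x)U_0(y/\ell).$$

The part of $u_0$ containing $A$ has $H^4$ norm $O(\eta\ell^{9/2})$. Thus $\ell^{-9}J_1(u_0)=2\pi j(U_0)+O(\eta+\ell^2)$. We fix $\eta>0$ so small that $\ell^{-9}J_1(u_0)\le2\pi j_0-c_1$ for some $c_1>0$ and all small $\ell$.

Suppose that $u\in H^4$ vanishes on $\Gamma$ and outside $S$, and that

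$$J_1(u)\le J_1(u_0),\qquad\Delta u|_\Gamma=\lambda\ell^6\vartheta\quad\text{for some }\lambda\in\mathbb R.\tag{39}$$

We claim that $\|u\|_\infty\ge c_2\ell^{15/2}$, with $c_2>0$ independent of $\ell$.

The functions $U_x(y):=\ell^{-8}u(x,\ell y)$ satisfy $U_x(0)=0$ and $U_x''(0)=\lambda\vartheta(x)$. Since $\|\partial_y^4u\|_2\le\|(1-\Delta)^2u\|_2$, we have $\int j(U_x)\,dx\le2\pi j_0-c_1$. As $\int\vartheta\lesssim1$, (38) implies $|\lambda|\gtrsim1$ and $\int\|U_x^{(4)}\|_2^2\,dx\lesssim1$. For each $\theta>0$, the inequality $|U''(0)|^2\le\theta\|U^{(4)}\|_2^2+C_\theta\|U\|_\infty^2$ now gives

$$\lambda^2\eta^2\le\int_0^\ell|U_x''(0)|^2\,dx\le C\theta+C_\theta\,\ell^{-15}\|u\|_\infty^2.$$

Choosing $\theta$ small proves the claim.

*Step 3: Producing the constraint.* In this step $\ell$ is fixed, and constants may depend on it. The function $v_0:=-\Delta u_0$ has no zeros near $\Gamma$. Let $\beta\ge0$ be a nonzero even smooth function supported in $\{1\le|y|\le2\}$. For large integers $k$ put

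$$\zeta_k:=k^{-9/4}\cos(kx)\beta(ky),\qquad w_k:=1-\Delta\zeta_k/v_0,$$

with $w_k=1$ off the support of $\zeta_k$. Then $w_k-1$ is supported in $S$ and tends to zero in $C^{0,1/5}$. By construction, $\mathcal D_{w_k}(u_0+\zeta_k)=v_0$. Hence $J_{w_k}(u_0+\zeta_k)\to J_1(u_0)$.

Let $u_k$ minimize $J_{w_k}$ among the functions that vanish on $\Gamma$ and outside $S$. Then $u_k$ and $v_k:=\mathcal D_{w_k}u_k$ are bounded in $H^2$. Along a subsequence they converge, weakly in $H^2$ and uniformly, to $u$ and $v=-\Delta u$. Thus $u\in H^4$, and lower semicontinuity gives $J_1(u)\le J_1(u_0)$.

We verify the second condition in (39). The functions $b_k:=v_k/v_0$ are bounded in $H^2$ on a fixed neighborhood of $\Gamma$, and $-\Delta u_k=v_k-b_k\Delta\zeta_k$. Fix $n\in\mathbb Z$, and put $k':=k+n$ and $g:=e^{-k'|y|-ik'x}$. The function $g$ is harmonic off $\Gamma$, and $u_k$ vanishes on $\Gamma$ and outside $S$. Hence $\int_Sg\Delta u_k=0$. Integration by parts turns this into

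$$\int_Sgv_k=\int_S\zeta_k\,g\,\big(\Delta b_k-2ik'\partial_xb_k-2k'\operatorname{sgn}(y)\,\partial_yb_k\big).$$

We have $\|g\|_2=O(k^{-1/2})$. After two integrations by parts in $x$, the left side is therefore $O(k^{-5/2})$. The term containing $\Delta b_k$ is $O(k^{-11/4})$. Furthermore,

$$\|\nabla b_k(\cdot,y)-\nabla b_k(\cdot,0)\|_{L^2(dx)}\lesssim|y|^{1/2},$$

so replacing $\nabla b_k$ by its trace on $\Gamma$ causes another error $O(k^{-11/4})$. After this replacement the term containing $\partial_yb_k$ vanishes, because $\beta$ is even. Multiplying by $k^{9/4}$ and using $\int\beta(y)e^{-|y|}\,dy>0$, we find

$$\int_0^{2\pi}\big(e^{-inx}+e^{-i(2k+n)x}\big)\,\partial_xb_k(x,0)\,dx=O(k^{-1/4}).$$

By compactness of the trace map, $\partial_xb_k(\cdot,0)$ converges in $L^2$ to $\partial_x(v/v_0)(\cdot,0)$. All Fourier coefficients of this limit thus vanish. So $v/v_0$ is constant on $\Gamma$, and (39) holds.

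By Step 2, there are arbitrarily large $k$ with $\|u_k\|_\infty\ge c_2\ell^{15/2}/2$.

*Step 4: One metric for all scales.* Choose disjoint horizontal strips $S_n$ with small half-widths $\ell_n\to0$ and center lines $\Gamma_n$. In each of them carry out Step 3, with $k$ so large that also $\|w_k-1\|_{C^{0,1/5}}\le2^{-n-1}$. Let $w$ be $1$ plus the sum of these perturbations over $n\ge1$.

For functions vanishing outside $S_n$, both membership in $\mathcal H$ and the value of $J_w$ depend only on $w|_{S_n}$. Hence the projection of $1$ onto the functions vanishing on $Y_n:=\Gamma_n\cup(\mathbb T^2\setminus S_n)$ has maximum norm at least $c_2\ell_n^{15/2}/2$.

Along increasing finite sets $X\subset Y_n$ with dense union, $1-\mathcal I_X1$ converges to this projection in $\mathcal H$, and hence uniformly. A sufficiently large member $X_n$ of the sequence has $h_{X_n}\asymp\ell_n$ and satisfies the asserted bound. The last statement follows because $1\in\mathcal B^s_{\infty,\infty}$ for all $s$, while $\mathcal E(X_n)\asymp h_{X_n}^s$. □

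## 7 Concluding remarks

With one regularization parameter per point, a fixed kernel of Matérn type is optimal up to constants for every point set and throughout the Besov scale $d/p<s<\bar s$, where $\bar s<2\sigma$ is chosen in advance; see Theorem 3. The definition of stability shows that the Voronoi volumes in (4) are needed only up to a constant factor. For targets above the native smoothness, regularization can be omitted on smooth closed manifolds, but not under the heat kernel assumptions alone; see Theorems 4 and 5.

Some questions remain. Our proof gives no practical value for the slope $\varepsilon$, and we have not treated the endpoints $s=d/p$ and $s=2\sigma$. We have also worked with the exact kernel. Carrying the local estimate (30) over to the spectrally truncated and numerically perturbed kernels of [7] would require further analysis.

## References

1. R. Bauerschmidt, *A simple method for finite range decomposition of quadratic forms and Gaussian fields*, Probab. Theory Related Fields, 157 (2013), pp. 817–845.
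2. J. Cheeger, M. Gromov, and M. Taylor, *Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds*, J. Differential Geom., 17 (1982), pp. 15–53.
3. T. Coulhon, G. Kerkyacharian, and P. Petrushev, *Heat kernel generated frames in the setting of Dirichlet spaces*, J. Fourier Anal. Appl., 18 (2012), pp. 995–1066.
4. R. DeVore and A. Ron, *Approximation using scattered shifts of a multivariate function*, Trans. Amer. Math. Soc., 362 (2010), pp. 6205–6229.
5. A. Di Castro, T. Kuusi, and G. Palatucci, *Local behavior of fractional $p$-minimizers*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 33 (2016), pp. 1279–1299.
6. H. G. Feichtinger and K. Gröchenig, *Theory and practice of irregular sampling*, in Wavelets: Mathematics and Applications, CRC Press, 1994, pp. 305–363.
7. M. Griebel, C. Rieger, and B. Zwicknagl, *Regularized kernel based reconstruction in generalized Besov spaces*, Found. Comput. Math., 18 (2018), pp. 459–508.
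8. T. Hangelbroek, *The penalized Lebesgue constant for surface spline interpolation*, Proc. Amer. Math. Soc., 140 (2012), pp. 173–187.
9. T. Hangelbroek, F. J. Narcowich, and J. D. Ward, *Kernel approximation on manifolds I: Bounding the Lebesgue constant*, SIAM J. Math. Anal., 42 (2010), pp. 1732–1760.
10. T. Hangelbroek, F. J. Narcowich, and J. D. Ward, *Polyharmonic and related kernels on manifolds: Interpolation and approximation*, Found. Comput. Math., 12 (2012), pp. 625–670.
11. T. Hangelbroek, C. Rieger, and G. B. Wright, *Kernel approximation beyond the native space – with applications to approximation on manifolds*, arXiv:2606.28564, 2026.
12. G. Kerkyacharian and P. Petrushev, *Heat kernel based decomposition of spaces of distributions in the framework of Dirichlet spaces*, Trans. Amer. Math. Soc., 367 (2015), pp. 121–189.
13. D. Krieg and M. Sonnleitner, *Random points are optimal for the approximation of Sobolev functions*, IMA J. Numer. Anal., 44 (2024), pp. 1346–1371.
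14. D. Krieg and M. Sonnleitner, *Function recovery on manifolds using scattered data*, J. Approx. Theory, 305 (2025), 106098.
15. D. Krieg and M. Ullrich, *Approximation of functions: Optimal sampling and complexity*, arXiv:2602.02066, 2026.
16. O. V. Matveev, *Spline interpolation of functions of several variables and bases in Sobolev spaces*, Trudy Mat. Inst. Steklov., 198 (1992), pp. 125–152.
17. F. J. Narcowich, J. D. Ward, and H. Wendland, *Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions*, Constr. Approx., 24 (2006), pp. 175–186.
18. L. Saloff-Coste, *Uniformly elliptic operators on Riemannian manifolds*, J. Differential Geom., 36 (1992), pp. 417–450.
19. R. Schaback, *Improved error bounds for scattered data interpolation by radial basis functions*, Math. Comp., 68 (1999), pp. 201–216.
20. J. Sjöstrand, *Wiener type algebras of pseudodifferential operators*, Séminaire sur les Équations aux Dérivées Partielles 1994–1995, École Polytechnique, Exp. IV.
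21. E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.
22. R. Tessera, *Left inverses of matrices with polynomial decay*, J. Funct. Anal., 259 (2010), pp. 2793–2813.
23. T. Wenzel, *Sharp inverse statements for kernel approximation: Superconvergence and saturation*, arXiv:2601.01808, 2026.
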